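# Risk-Sensitive Mean-Field-Type Games without Smooth Feedback Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback equilibria of a mean-field-type game are described by a system of Hamilton–Jacobi–Bellman equations on a space of probability measures. We prove two nonexistence theorems for this system. Both hold on arbitrarily short horizons, for every constant noise intensity and all risk-sensitivity indices. Two or more players act on a scalar state at quadratic effort cost. The coefficients are smooth and bounded, and may be $L^\alpha$-norms of kernels bounded away from zero.

The first theorem covers every such game in which the controls affect the state. If $k\ge 4L+12$, then for Baire-generic terminal costs of class $C^{k+L}$ there is no solution of class $C^k$. Thus no fixed loss of derivatives restores solvability. The second theorem concerns an attacker and a defender whose terminal costs are monotone functions of the mean state. For generic $C^\infty$ costs of this kind, there is no $C^3$ solution in which sure sunk costs enter additively, and we give explicit examples. The corresponding smooth Markov perfect equilibria do not exist either. The proofs use a resolvent expansion along a finite-dimensional family of measures, and a Carleman estimate that is uniform over the Hermite modes of a Gaussian law.

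## 1 Introduction

In a mean-field-type game, each of finitely many players can move the law of the state, and this law enters the costs. Tembine [1] formulated such games with exponential criteria and $L^\alpha$-norm drifts. His main result is a Hamilton–Jacobi–Bellman (HJB) system whose state is the joint law of the physical state and the accumulated costs. From a sufficiently differentiable solution he obtains dual functions and adjoint processes. Whether such a solution exists is left open. We show that in general it does not, even locally in time.

### 1.1 On feedback equilibria

In a classical stochastic differential game, nondegenerate noise makes the HJB system parabolic, and this yields feedback equilibria [11]. In a mean-field-type game the law evolves deterministically. Individual noise acts on it as a drift, namely the heat flow. The system is therefore of first order in the measure, and one has to ask whether it is hyperbolic.

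### 1.2 Related works

**One decision-maker.** The risk-sensitive optimality equations are derived in [1, 2]. For the master equations of risk-neutral mean-field control and mean-field games, smooth data give classical solutions on short horizons [3, 4].

**Two or more decision-makers.** Zero-sum games lead to a single equation, which has a viscosity theory [5, 6]. For nonzero-sum games there are explicit linear-quadratic solutions [7], forward–backward optimality systems [8], and discrete-time results [9, 10]. We know of no result deciding whether the short-horizon theory for smooth data extends to the nonzero-sum HJB system.

**Ill-posed Cauchy problems.** The closest work is that of Bressan and Shen [12]. They found that the Hamilton–Jacobi system of a finite-dimensional deterministic game is typically not hyperbolic, and hence ill posed. The algebraic source of our results, and the $2\times2$ system of Section 4, go back to them.

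The necessity of hyperbolicity for linear systems is the Lax–Mizohata theorem [13, 14]. For nonlinear equations in finite dimension, instability and necessary conditions on the data are studied in [15, 16]. Our unique continuation argument follows the weighted method of Carleman [17].

### 1.3 Additional difficulties on the space of measures

The finite-dimensional theory does not apply by restriction. With noise, Dirac masses are not invariant. On other finite-dimensional families of laws, the equations involve derivatives transversal to the family.

Even when the terminal costs depend only on the mean, a solution could depend on the whole law. Ruling this out is a uniqueness problem for an ill-posed system in infinitely many variables.

### 1.4 Novelty and contribution

Theorem 1 gives generic nonexistence, with any prescribed loss of derivatives, for every game in our class. No conflict of interest is assumed. The proof controls the transversal derivatives through a hierarchy of oscillatory integrals.

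Theorem 2 gives generic nonexistence for $C^\infty$ data in an attack-and-defense game, among solutions in which sure sunk costs enter additively. Its main step shows that, near a suitable Gaussian law, such a solution must obey the finite-dimensional system. To our knowledge, both theorems are new even for risk-neutral players.

### 1.5 Structure of the paper

Section 2 presents the game. Section 3 states the main results and proves Theorem 1. Section 4 treats the attack-and-defense game, and Section 5 concludes. The Appendix contains the Carleman estimate and the passage from equilibria to solutions.

## 2 Mean-field-type games with risk-sensitive players

Fix $n\ge2$, $T>0$, $\sigma\ge0$ and $\theta_1,\dots,\theta_n\in\mathbb R$. Player $i$ chooses $u_i\in\mathbb R$. The state $x$ and the accumulated costs $z=(z_1,\dots,z_n)$ satisfy

$$
dx=\Big[\bar b_0(x,m)+\bar b_1(x,m)\sum_j u_j\Big]dt+\sigma\,dB,\qquad dz_i=\Big[\tfrac12u_i^2+f_i(x,m)\Big]dt. \tag{1}
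$$

We write $w=(x,z)$, $\mu$ for the law of $w$, and $m$ for its $x$-marginal. Player $i$ minimizes $G_i(\mu_T)$, where

$$
G_i(\mu)=\frac1{\theta_i}\log\int e^{\theta_i(z_i+h_i(x,m))}\,d\mu .
$$

For $\theta_i=0$ this means $\int(z_i+h_i)\,d\mu$.

### 2.1 Smoothness

Let $E_R=\mathbb R\times[-R,R]^n$. Let $\mathcal P_R$ be the set of probability measures on $E_R$ with finite second moment, with the Wasserstein topology.

We use the standard calculus on measures [22]. The $q$-th flat (Gateaux) derivative of $F$ has kernel $F^{(q)}(\mu)(w_1,\dots,w_q)$. Its action on signed measures of mass zero is written $F^{(q)}[\nu_1,\dots,\nu_q]$. The Lions derivative is $D^q_\mu F=\nabla_{w_1}\cdots\nabla_{w_q}F^{(q)}$, so that

$$
|F^{(q)}[\nu_1,\dots,\nu_q]|\le \|D_\mu^qF\|_\infty\prod_l\int|w|\,d|\nu_l|. \tag{2}
$$

A function is of class $C^k$ if all derivatives $\partial_t^a\partial^\gamma D_\mu^qF$ with $2a+|\gamma|+q\le k$ are bounded and jointly continuous. Here $\partial^\gamma$ acts on all space variables. The terminal costs $h=(h_i(x,m))_{i\le n}$ of class $C^K$ form a Banach space $\mathcal H^K$.

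**Standing assumption.** The functions $\bar b_0,\bar b_1,f_i$ are of class $C^k$ for every $k$, and $\bar b_1\not\equiv0$.

**Example 1.** Let $b(x,y)$ be smooth, bounded together with its derivatives, and bounded away from zero. Then $\big(\int|b(x,y)|^\alpha m(dy)\big)^{1/\alpha}$ is an admissible $\bar b_0$ or $\bar b_1$ for every $\alpha>0$.

### 2.2 Dynamic programming

Write $\pi_i=D_\mu V_i=(p_i,r_{i1},\dots,r_{in})$, where $p_i$ is the $x$-component. When all $r_{jj}>0$, set $u_j=-\bar b_1p_j/r_{jj}$ and

$$
H_i(x,m,\pi)=\Big(\bar b_0+\bar b_1\sum_ju_j\Big)p_i+\sum_j\Big(\tfrac12u_j^2+f_j\Big)r_{ij}.
$$

The HJB system is

$$
\partial_tV_i+\int\Big[\frac{\sigma^2}2\partial_xp_i+H_i(x,m,\pi)\Big]d\mu=0,\qquad V_i(T,\cdot)=G_i. \tag{3}
$$

This is the system of [1, Section 3] for the dynamics (1), written for certainty equivalents. We also allow $V_i$ to depend on the accumulated costs of the other players. For risk-neutral players, functions of the form $V_i=\int z_i\,d\mu+\tilde V_i(t,m)$ give the usual system on $\mathcal P_2(\mathbb R)$.

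**Definition 1.** A *$C^k$ solution* on $[t_0,T]\times\mathcal P_R$ is a solution of (3) of class $C^k$ with $\inf r_{ii}>0$ for all $i$. The system is *locally solvable in $C^k$* if for every $R$ such a solution exists for some $t_0<T$. A solution is *cash-additive* if translating $\mu$ by a constant vector $(0,\zeta)$, within $\mathcal P_R$, adds $\zeta_i$ to $V_i$.

For $k\ge3$, positivity of $r_{ii}$ is automatic when $t_0$ is close to $T$. Cash-additivity says that a sure sunk cost does not affect later play. The terminal costs $G_i$ have this property.

A profile of feedbacks $u_i(t,w,\mu)$ has *order $k$* if its derivatives of total order at most $k$ are bounded and continuous on each $[0,T]\times E_R\times\mathcal P_R$. Here a time derivative counts once.

**Definition 2.** Such a profile is a *local Markov perfect equilibrium* if for every $R$ there is $t_0<T$ with the following property. From any $(t,\mu)\in[t_0,T)\times\mathcal P_R$, no player gains by adding $1_{[t,t+\epsilon]}\varphi(w)$ to his feedback, where $\varphi\in C_b^\infty$ and $|\varphi|\le1$.

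This requires less than subgame perfection on a fixed time interval.

**Proposition 1.** *Let $k\ge3$ and $h\in\mathcal H^{k+2}$. If there is a local Markov perfect equilibrium of order $k+2$, then (3) is locally solvable in $C^k$. If the feedbacks are invariant under simultaneous translation of $w$ and $\mu$ in the $z$ variables, the solutions are cash-additive.*

*Proof.* See Appendix B. ∎

## 3 Nonexistence for two or more players

### 3.1 Main results

A set is *meagre* if it is a countable union of nowhere dense sets. In a complete metric space its complement is dense.

**Theorem 1.** *Consider any game of Section 2. Let $L\ge0$ and $k\ge4L+12$ be integers. The set of $h\in\mathcal H^{k+L}$ for which (3) is locally solvable in $C^k$ is meagre.*

The second result concerns the *attack-and-defense game*

$$
n=2,\qquad \bar b_0=f_1=f_2=0,\qquad \bar b_1=1,\qquad h_i=h_i\Big(\int x\,dm\Big),\quad h_i\in C_b^\infty(\mathbb R). \tag{4}
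$$

Let $\mathcal C$ be the set of pairs with $h_1'\le0\le h_2'$. Thus the attacker prefers a high mean and the defender a low one. This set is closed in the Fréchet space $C_b^\infty(\mathbb R)^2$.

**Theorem 2.** *Consider (4), with arbitrary $\sigma,\theta_1,\theta_2$. Call $h$ solvable if (3) has a cash-additive $C^3$ solution on $[t_0,T]\times\mathcal P_R$ for some $t_0<T$ and some $R>0$.*

*(a) Suppose that $h$ is solvable and that, at a point $a_0$,*

$$
h_1'(a_0)h_2'(a_0)<0,\qquad (h_1+h_2)''(a_0)<0. \tag{5}
$$

*If $h_1+h_2$ is real analytic near $a_0$, then so are $h_1$ and $h_2$.*

*(b) The solvable pairs in $\mathcal C$ form a meagre subset of $\mathcal C$.*

Proposition 1 turns these into statements about equilibria.

**Corollary 1.** *In Theorem 1 with $L\ge2$, a generic $h$ admits no local Markov perfect equilibrium of order $k+2$. In the game (4), a generic $h\in\mathcal C$ admits no local Markov perfect equilibrium of order $5$ that is invariant under translations in $z$.*

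### 3.2 Failure of hyperbolicity

Put $\Lambda_{ij}=\partial H_i/\partial\pi_j\in\mathbb R^{1+n}$, with $x$-component $\Lambda^x_{ij}$. For $\phi\in C_b^\infty(\mathbb R)$, define the real matrix

$$
A_{ij}(h,\mu,\phi)=\int\phi'(x)\,\Lambda^x_{ij}\big(x,m,D_\mu G(\mu)(w)\big)\,d\mu .
$$

**Lemma 1.** *Let $h^\circ\in\mathcal H^K$, $K\geq 1$. Every neighborhood of $h^\circ$ contains an $h$ for which $A(h,\mu^\circ,\phi)$ has a non-real eigenvalue, for some $\phi$ and some finitely supported $\mu^\circ$ carried by $\{|z|_\infty\le\|h^\circ\|_\infty\}$.*

*Proof.* By continuity, there is a finitely supported $m^\circ$ with at least $n$ atoms $x_1,\dots,x_n$ at which $\bar b_1(\cdot,m^\circ)\ne0$. Let $\mu^\circ$ be its image under $x\mapsto(x,-h^\circ(x,m^\circ))$. On the support of $\mu^\circ$, the terminal gradient satisfies $r_{ij}=1_{i=j}$.

Take $h_i=h_i^\circ+\int\varphi_i\,dm$. This adds $\varphi_i'$ to $p_i$ and leaves $r$ unchanged. We can choose the $\varphi_i$ arbitrarily small so that the $n\times n$ matrix of values of the $p_i$ at these $n$ atoms is invertible.

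Differentiating $H_i$ gives

$$
\Lambda^x_{ij}=1_{i=j}\Big(\bar b_0+\bar b_1\sum_lu_l\Big)-\frac{\bar b_1}{r_{jj}}\big(\bar b_1p_i+u_jr_{ij}\big).
$$

Hence $A$ is a multiple of the identity plus the matrix $(c_i1_{i\ne j})$, where $c_i=-\int\bar b_1^2p_i\phi'\,d\mu^\circ$. Choose the values of $\phi'$ at the atoms so that $c=(1,-1,0,\dots,0)$. The second matrix then has $\pm\mathrm i$ among its eigenvalues. ∎

### 3.3 The difference of two solutions

Fix $M\ge1$ and $R\ge4$. Call a $C^k$ solution on $[T-1/M,T]\times\mathcal P_R$ *$M$-bounded* if its $C^k$ norm is at most $M$ and $r_{ii}\ge1/M$.

Let $V^1,V^2$ be $M$-bounded solutions, possibly with different terminal costs. Put $s=T-t$ and $W=V^2-V^1$. Then

$$
\partial_sW_i=\int\Big[\frac{\sigma^2}2\partial_x^2W_i^{(1)}+\sum_j\tilde\Lambda_{ij}\cdot D_\mu W_j\Big]d\mu, \tag{6}
$$

where $\tilde\Lambda_{ij}(s,w,\mu)$ is the average of $\Lambda_{ij}$ along the segment from $D_\mu V^1$ to $D_\mu V^2$. Its $C^{k-1}$ norm is bounded in terms of $M$ and the game.

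**Lemma 2.** *Let $\lambda\ge1$, and suppose that $|W|\le\lambda^{-k}$ at $s=0$. Then, for $0\le q\le k$ and signed measures $\nu_l$ of mass zero on $E_R$,*

$$
|W^{(q)}(s,\mu)[\nu_1,\dots,\nu_q]|\le C(s+\lambda^{-1})^{k-q}.
$$

*The constant depends only on the game, on $k,M,R$, and on a bound for $\int(1+|w|)\,d(\mu+\sum_l|\nu_l|)$.*

*Proof.* We use the following interpolation inequality. If $F$ has bounded $C^k$ norm on a standard simplex and $|F|\le\omega$, then $|\nabla^qF(0)|\le C\omega^{1-q/k}$. Indeed, the Taylor polynomial of degree $k-1$ is $O(\omega)$ on the simplex scaled by $\min(1,\omega^{1/k})$, and all norms on polynomials of that degree are equivalent.

Let $\omega(s)$ be the supremum of $|W|$ on $[0,s]\times\mathcal P_R$. Fix $j$ and $\mu$. Let $(d^x,d^z)$ be the unit vector along $D_\mu W_j(s,\mu)(w)$, taken to be zero where this gradient vanishes. The bounded maps $Y^\pm=(\pm d^x,\pm Rd^z-z)$ satisfy $w+Y^\pm(w)\in E_R$. Apply the inequality to $\tau\mapsto W_j(s,(\mathrm{id}+\tau Y^\pm)_\#\mu)$ on $[0,1]$, and subtract the two derivatives at zero. This gives

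$$
\int|D_\mu W_j|\,d\mu\le C\omega(s)^{1-1/k}.
$$

The heat flow in $x$ preserves $\mathcal P_R$. Integrating (6) along it, up to time $T$, gives

$$
\omega(s)\le\lambda^{-k}+Cs\,\omega(s)^{1-1/k}.
$$

Therefore $\omega(s)\le C(s+\lambda^{-1})^k$.

Finally, each $\nu_l$ is a multiple of a difference of two probability measures. Apply the interpolation inequality to $W(s,\cdot)$ on the simplex spanned by $\mu$ and these $2q$ measures. Their first moments can be kept bounded by adding mass at the origin before normalizing. ∎

### 3.4 Proof of Theorem 1

Put $K=k+L$. For integers $M\ge1$ and $R\ge4$, let $\mathcal S_{R,M}$ be the set of $h\in\mathcal H^K$ with $\|h\|_\infty<R-3$ that admit an $M$-bounded solution. These sets cover all locally solvable data, so it suffices to show that each is nowhere dense.

Suppose that $\mathcal S_{R,M}$ is dense in a nonempty open set $\mathcal U\subset\{\|h\|_\infty<R-3\}$.

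**Step 1: a finite-dimensional family of measures.** Choose $h\in\mathcal U$, $\mu^\circ$ and $\phi$ by Lemma 1. Let $\varsigma$ be a smooth probability density on $\mathbb R^n$ with small support around zero. For small $v>0$ and small $s\geq0$, set

$$
\mu_s=\mu^\circ*\big(\mathcal N(0,v-\sigma^2s)\otimes\varsigma\big).
$$

By continuity, $A=A(h,\mu_0,\phi)$ still has a non-real eigenvalue. Since $A$ is real, $\mathrm iA$ has an eigenvalue $\zeta_0$ with $\operatorname{Re}\zeta_0>0$. Let $\eta$ be a corresponding unit eigenvector. Fix a circle $\Gamma$ around $\zeta_0$ that lies in the open right half-plane and avoids the spectrum of $\mathrm iA$.

Put $e_{ij}(w)=\Lambda_{ij}(x,m_0,D_\mu G(\mu_0)(w))$. For small $y\in\mathbb R^{n\times n}$, define

$$
\mu_{s,y}=\Big(\mathrm{id}+\sum_{i,j}y_{ij}e_{ij}\Big)_\#\mu_s,\qquad \Phi(y)=\int\phi(x)\,d\mu_{0,y}.
$$

The fields $e_{ij}$ are of class $C^{k-1}$. Hence $\mu_{s,y}$ has a density, supported in $E_{R-1}$, whose derivatives in $(s,y,w)$ up to order $k-2$ are $O(e^{-|x|})$. The function $\Phi$ is smooth, and the matrix $\nabla\Phi=(\partial_{y_{ij}}\Phi)$ satisfies $\nabla\Phi(0)=A$.

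**Step 2: an oscillating perturbation.** For large $\lambda$, put

$$
\varepsilon=\lambda^{-K-1},\qquad \rho=\lambda^{-1/2},\qquad \psi(m)=\varepsilon\operatorname{Re}\big(\eta\,e^{\mathrm i\lambda\int\phi\,dm}\big).
$$

All constants below are independent of $\lambda$. Since $\|\psi\|_{C^K}\le C/\lambda$, we have $h+\psi\in\mathcal U$. Choose elements of $\mathcal S_{R,M}$ within distance $\varepsilon^2$ of $h$ and of $h+\psi$, and let $V^1,V^2$ be corresponding solutions.

Adding $\psi$ to $h$ adds exactly $\psi$ to $G$, and the map $h\mapsto G$ is locally Lipschitz in $C^K$. Thus

$$
W(0,\cdot)=\psi+O(\varepsilon^2)\quad\text{in }C^K. \tag{7}
$$

In particular, Lemma 2 applies.

Consider $C^2$ densities that, with their derivatives, decay exponentially in $x$ and vanish near $\partial E_R$. On these, (6) reads

$$
\partial_sW_i=\sum_jW_j^{(1)}[X_{ij}],\qquad X_{ij}(s,\mu)=1_{i=j}\frac{\sigma^2}2\partial_x^2\mu-\operatorname{div}(\tilde\Lambda_{ij}\mu). \tag{8}
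$$

The failure of our family to be invariant is measured by

$$
Z_{ij}(s,y)=X_{ij}(s,\mu_{s,y})+1_{i=j}\,\partial_s\mu_{s,y}-\partial_{y_{ij}}\mu_{s,y}.
$$

The derivatives of $Z_{ij}$ up to order $k-4$ are $O(e^{-|x|})$, where $\partial_s$ counts twice. At the origin the heat terms cancel, and

$$
Z_{ij}(0,0)=-\operatorname{div}\big((\tilde\Lambda_{ij}(0,\cdot,\mu_0)-e_{ij})\mu_0\big)=O(\lambda^{-1}e^{-|x|}). \tag{9}
$$

The same bound holds for its $w$-derivatives up to order $k-4$.

**Step 3: a hierarchy of oscillatory integrals.** We work on the set $0\le s\le\rho$, $|y|\le\rho$.

A *direction of order $d$* is a real function $\nu(s,y,w)$, supported in $w\in E_{R-1}$ and with zero integral in $w$, whose derivatives are continuous and satisfy

$$
|\partial_s^a\partial_y^\beta\partial_w^\gamma\nu|\le\rho^{-a-|\beta|}e^{-|x|}\qquad(2a+|\beta|+|\gamma|\le d).
$$

An *amplitude of order $d$* is a function $\chi(s,y)$ that satisfies the same bounds without the variable $w$, and vanishes near $s=\rho$ and near $|y|=\rho$.

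By (9) and the mean value theorem, $Z_{ij}/\rho$ is a bounded multiple of a direction of order $k-6$.

For $U=\chi\,W^{(q)}(s,\mu_{s,y})[\nu_1,\dots,\nu_q]$, define the vector

$$
I(\zeta)=\lambda^{1-q}\rho^{-n^2}\iint e^{-\lambda\zeta s-\mathrm i\lambda\Phi(y)}\,U\,ds\,dy\in\mathbb C^n .
$$

Let $l_*=2L+3$. For $0\le l\le l_*$, let $M_l$ be the supremum of $|I(\zeta)|$ over $\zeta\in\Gamma$, over $q\le l$, and over all amplitudes and directions of order $2(l_*-l)$. Lemma 2 gives

$$
M_{l_*}\le C\max_{q\le l_*}\lambda^{1-q}\int_0^\infty e^{-c\lambda s}(s+\lambda^{-1})^{k-q}\,ds\le C\lambda^{-k}. \tag{10}
$$

Now take an integral at a level $l<l_*$. Set $(\mathcal DU)_i=\partial_sU_i-\sum_j\partial_{y_{ij}}U_j$. Integration by parts gives

$$
(\zeta-\mathrm iA)I(\zeta)=I_0+\lambda^{1-q}\rho^{-n^2}\iint e^{-\lambda\zeta s-\mathrm i\lambda\Phi}\big[\lambda^{-1}\mathcal DU+\mathrm i(\nabla\Phi-A)U\big]\,ds\,dy, \tag{11}
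$$

where

$$
I_0=\lambda^{-q}\rho^{-n^2}\int e^{-\mathrm i\lambda\Phi(y)}U(0,y)\,dy.
$$

By (7), $|I_0|\le C\varepsilon$.

To compute $\mathcal DU$, differentiate (8) in the directions $\nu_1,\dots,\nu_q$. This is legitimate because (8) holds on a convex set of densities, and each direction is a multiple of a difference of two of them. The bracket in (11) then consists of four kinds of terms.

1. A derivative in $s$ or $y$ falls on $\chi$ or on a direction. This lowers the order by at most two and produces the factor $\lambda^{-1}\rho^{-1}=\rho$.

2. The terms with $q+1$ derivatives of $W$ combine into $\lambda^{-1}\chi\sum_jW_j^{(q+1)}[\nu_1,\dots,\nu_q,Z_{ij}]$. The factor $\lambda^{-1}$ supplies the normalization for $q+1$, and $Z_{ij}$ supplies a factor $\rho$. Its order is sufficient, since $k-6\ge2l_*-2$.

3. A nonempty set $S$ of the directions falls on $X_{ij}$. This gives
$$\lambda^{-1}\chi\,W_j^{(q-|S|+1)}\big[\nu_{S^c},X_{ij}^{(|S|)}[\nu_S]\big].$$
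The last argument is a bounded multiple of a direction of order $2(l_*-l-1)$. To bound it we need two more derivatives of $\nu_S$, and derivatives of $\tilde\Lambda$ up to order $|S|+1+2(l_*-l-1)\le k-1$. After normalization, this term carries the factor $\lambda^{-|S|}\le\rho$.

4. Each entry of $(\nabla\Phi-A)\chi$ is $O(\rho)$ times an amplitude.

Consequently, uniformly on $\Gamma$,

$$
(\zeta-\mathrm iA)I(\zeta)=I_0+O(\rho M_{l+1}),\qquad M_l\le C\varepsilon+C\rho M_{l+1}. \tag{12}
$$

Iterating and using (10), we obtain

$$
\rho M_1\le C\rho\varepsilon+C\rho^{l_*}\lambda^{-k}\le C\rho\varepsilon, \tag{13}
$$

because $\rho^{l_*}\lambda^{-k}=\lambda^{-K-3/2}=\rho\varepsilon$.

**Step 4: a residue that cannot vanish.** Take $q=0$ and $\chi=\chi_0(s/\rho,y/\rho)$. Here $\chi_0$ is a fixed smooth cutoff, normalized so that $\chi$ is an amplitude of order $2l_*$, and $c_0=\int\chi_0(0,y)\,dy>0$. By (7),

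$$
I_0=\frac\varepsilon2\Big(c_0\eta+\bar\eta\int\chi_0(0,y)e^{-2\mathrm i\lambda\Phi(\rho y)}dy\Big)+O(\varepsilon^2).
$$

The phase $\lambda\Phi(\rho y)$ has gradient $\lambda^{1/2}A+O(1)$ and bounded Hessian, and $A\ne0$. One integration by parts shows that the last integral tends to zero. Equations (12) and (13) therefore give

$$
\frac{I(\zeta)}\varepsilon\longrightarrow\frac{c_0\,\eta}{2(\zeta-\zeta_0)}\qquad\text{uniformly on }\Gamma\text{ as }\lambda\to\infty.
$$

For each $\lambda$ the function $I$ is entire, so its integral over $\Gamma$ is zero. The integral of the limit is $\pi\mathrm ic_0\eta\ne0$. This contradiction proves the theorem. ∎

## 4 Attack and defense with infinitely smooth costs

Up to the sign of $u_2$, the game (4) is a stripped-down version of the virus-spread game in [1]. One player raises the infection level, the other lowers it, and both pay for effort. We now prove Theorem 2.

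### 4.1 Reduction along Gaussian laws

Define

$$
F(P)=\Big(\tfrac12P_1^2+P_1P_2,\ \tfrac12P_2^2+P_1P_2\Big),\qquad F'(P)=\begin{pmatrix}P_1+P_2&P_1\\P_2&P_1+P_2\end{pmatrix}.
$$

**Proposition 2.** *If $h$ is solvable and (5) holds, then the problem*

$$
\partial_sP+\partial_aF(P)=0,\qquad P(0,a)=h'(a) \tag{14}
$$

*has a $C^1$ solution in a neighborhood of $(0,a_0)$ in $\{s\ge0\}$.*

The proof uses the following unique continuation result, which is proved in Appendix A.

**Lemma 3.** *Let $b(s,a)$, $c(s,a)>0$ and $g(s)>0$ be real $C^1$ functions near $(0,a_0)$ in $\{s\ge0\}$. Put*

$$
D=\partial_s+b\,\partial_a,\qquad \kappa=\frac{Dc}c-\partial_ab,\qquad \mathcal L_j=D+\mathrm ic\,\partial_a+jg.
$$

*Assume that $\kappa>g'/g$ at $(0,a_0)$. Let $y_j$, $j\ge0$, be $C^1$ functions with values in $\mathbb C^d$ that vanish at $s=0$. Suppose that $\sum_j|y_j|^2$ is bounded and that*

$$
\sum_j|\mathcal L_jy_j|^2\le C\sum_j|y_j|^2 .
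$$

*Then all $y_j$ vanish in a common neighborhood of $(0,a_0)$.*

*Proof of Proposition 2.* Apply $D_\mu$ to (3) and use the symmetry of second derivatives. In the game (4), $H_i$ depends only on $\pi$, so

$$
\begin{aligned}
0={}&\partial_t\pi_i+\frac{\sigma^2}2\partial_x^2\pi_i+\frac{\sigma^2}2\int\partial_{\tilde x}^2\pi_i^{(1)}(w)(\tilde w)\,d\mu(\tilde w)\\
&+\sum_j\Big[\Lambda_{ij}(\pi(w))\cdot\nabla_w\pi_j(w)+\int\Lambda_{ij}(\pi(\tilde w))\cdot D_\mu\pi_j(w)(\tilde w)\,d\mu(\tilde w)\Big].
\end{aligned} \tag{15}
$$

By (5), we can fix $v_0>0$ with

$$
\frac{\sigma^2}{v_0}<-\frac32(h_1+h_2)''(a_0). \tag{16}
$$

For small $s$, let $v=v_0-\sigma^2s$ and $g=\sigma^2/(2v)$. Define

$$
\Pi(s,a,\xi)=\pi\big(T-s,\ \mathcal N(a,v)\otimes\delta_0\big)\big(a+\sqrt v\,\xi,\,0\big).
$$

Below, $E$ and $\|\cdot\|$ denote the mean and the $L^2$ norm for a standard Gaussian variable $\xi$.

Cash-additivity gives $E\,r_{ij}=1_{i=j}$. Put $P_i=E\,p_i$ and $Q=\Pi-E\Pi$. At $s=0$ we have $p_i=h_i'(a)$ and $r_{ij}=1_{i=j}$. Hence $P(0,\cdot)=h'$ and $Q(0,\cdot,\cdot)=0$.

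Let $\mathcal O=-\partial_\xi^2+\xi\partial_\xi$. By the chain rule, the first line of (15) equals $-\partial_s\Pi_i-g\,\mathcal O\Pi_i$.

In the second line, replace both values of $\Lambda_{ij}$ by the constant vector $\Lambda_{ij}(E\Pi)$. The error is $O(|Q|+E|Q|)$, because the second derivatives of $V$ are bounded. What remains is the derivative of $\pi_j$ under simultaneous translation of $w$ and $\mu$ by this vector. Translations in $z$ contribute nothing, by cash-additivity. Translation in $x$ gives $\partial_a\Pi_j$.

When $r$ is the identity matrix, $H_i=-F_i(p)$. Therefore $\Lambda^x(E\Pi)=-F'(P)$, and

$$
\|\partial_s\Pi+F'(P)\partial_a\Pi+g\,\mathcal O\Pi\|\le C\|Q\|,
$$

where $F'(P)$ acts on the player index. Separating the mean from its orthogonal complement gives

$$
|\partial_sP+F'(P)\partial_aP|\le C\|Q\|,\qquad \|\partial_sQ+F'(P)\partial_aQ+g\,\mathcal OQ\|\le C\|Q\|. \tag{17}
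$$

Near $(0,a_0)$, put $b=P_1+P_2$ and $c=\sqrt{-P_1P_2}$. The row vector $(P_2,\mathrm ic)$ is a left eigenvector of $F'(P)$ with eigenvalue $b+\mathrm ic$. Set $y=P_2Q_1+\mathrm icQ_2$. Since $Q$ is real, $\|y\|$ and $\|Q\|$ are comparable.

Expand $y$ in normalized Hermite polynomials in $\xi$, with coefficients $y_j$. The operator $\mathcal O$ multiplies the $j$-th coefficient by $j$. As $P$ is $C^1$, (17) gives

$$
\sum_j|\mathcal L_jy_j|^2\le C\sum_j|y_j|^2.
$$

At $s=0$, the first inequality in (17) yields $DP_1=-P_1\partial_aP_2$ and $DP_2=-P_2\partial_aP_1$. Thus $Dc/c=-\frac12\partial_ab$ there, and

$$
\kappa(0,a_0)=-\tfrac32(h_1+h_2)''(a_0).
$$

If $\sigma>0$, then $g'/g=\sigma^2/v$, so (16) is the hypothesis of Lemma 3. If $\sigma=0$, then $g=0$, a case also covered by the proof in Appendix A. In both cases $Q=0$ near $(0,a_0)$. The first inequality in (17) now gives (14). ∎

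### 4.2 Forced analyticity

**Lemma 4.** *Let $P$ be a Lipschitz solution of (14) on $[0,s_0]\times J$, where $J$ is a compact interval, and suppose that $P_1P_2<0$. If $h_1+h_2$ is analytic near an interior point of $J$, then so are $h_1$ and $h_2$.*

*Proof.* The functions $b=P_1+P_2$ and $\varrho=-P_1P_2>0$ satisfy, almost everywhere,

$$
\partial_sb+\partial_a\big(\tfrac12b^2-\varrho\big)=0,\qquad \partial_s\varrho+\partial_a(\varrho b)=0.
$$

By the first equation there is $\Sigma\in C^{1,1}$ with $\Sigma_a=b$, $\Sigma_s=\varrho-\frac12b^2$ and $\Sigma(0,\cdot)=h_1+h_2$. The second equation becomes

$$
\Sigma_{ss}+2\Sigma_a\Sigma_{sa}+\big(\Sigma_s+\tfrac32\Sigma_a^2\big)\Sigma_{aa}=0.
$$

Its coefficient matrix is Lipschitz and has determinant $\varrho>0$. By interior and boundary Schauder regularity [19, Chapters 6 and 9], $\Sigma$ is smooth up to $s=0$ near the given point.

Morrey's theorem [18] states that a smooth solution of an analytic elliptic equation is analytic up to any analytic boundary portion on which its Dirichlet data are analytic. Hence $\varrho(0,\cdot)$ is analytic near the point. So is $h_1'-h_2'=\pm\sqrt{b^2+4\varrho}\,\big|_{s=0}$, and the claim follows. ∎

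### 4.3 Proof of Theorem 2

Part (a) follows from Proposition 2 and Lemma 4.

For (b), let $\mathcal C_0\subset\mathcal C$ be the set of pairs that satisfy (5) at some point. It is open in $\mathcal C$. It is also dense. Indeed, adding small multiples of $\arctan$ makes $h_1'<0<h_2'$ everywhere and makes $h_1+h_2$ nonconstant. A bounded nonconstant function on $\mathbb R$ is not convex, so (5) then holds somewhere.

For a compact interval $J$ with distinct rational endpoints and an integer $M\geq1$, let $\mathcal F_{J,M}$ be the set of $h\in\mathcal C$ for which (14) has an $M$-Lipschitz solution on $[0,1/M]\times J$ with $P_1P_2\le-1/M$. This set is closed by the Arzelà–Ascoli theorem, since (14) is in conservation form.

It also has empty interior. If $h\in\mathcal F_{J,M}$, then $h_1'<0<h_2'$ on $J$, so small perturbations supported in $J$ remain in $\mathcal C$. An arbitrarily small such perturbation makes both $h_1$ and $h_2$ polynomial on an open subinterval. Next add a small nonzero bump, supported in that subinterval, to $h_1$ and subtract it from $h_2$. The sum remains analytic there, while $h_1$ does not. By Lemma 4, the new pair is not in $\mathcal F_{J,M}$.

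By Proposition 2, every solvable pair of $\mathcal C$ belongs to $(\mathcal C\setminus\mathcal C_0)\cup\bigcup_{J,M}\mathcal F_{J,M}$. This set is meagre. ∎

### 4.4 An explicit game

**Example 2.** Let $\varphi\ne0$ be smooth, with compact support in $(-\infty,0)$. For small $\epsilon$, put

$$
h_1=-2\arctan+\epsilon\varphi,\qquad h_2=\arctan-\epsilon\varphi .
$$

The sum is analytic, and (5) holds at every $a_0<0$. If $\epsilon\ne0$, then $h_1$ is not analytic at the leftmost point of the support of $\varphi$. By Theorem 2(a), there is no cash-additive $C^3$ solution on any horizon, for any $\sigma,\theta_1,\theta_2$.

Open-loop equilibria do exist in this example. Suppose that $\theta_i\ge0$ and $T\|h_i''\|_\infty<1$. Let $\bar m_0$ be the initial mean, take $z(0)=0$, and let $a$ solve

$$
a+T(h_1+h_2)'(a)=\bar m_0.
$$

Consider the constant controls $u_i^*=-h_i'(a)$. If player $i$ deviates and $y=E\int_0^Tu_i\,dt$, Jensen's inequality bounds his cost below by

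$$
\frac{y^2}{2T}+h_i(\bar m_0+Tu^*_{3-i}+y).
$$

This function is convex and is minimized at $y=Tu_i^*$, where the bound is attained. So $(u_1^*,u_2^*)$ is a Nash equilibrium. The obstruction arises from requiring players to react smoothly and optimally to the current law.

## 5 Concluding remarks

For the games considered here, the HJB system has no short-horizon existence theory for general smooth data. Individual noise does not supply one, and neither does any choice of risk indices. Arguments that start from a smooth equilibrium value, such as the construction of dual functions in [1], therefore need special structure in the data.

Three questions remain open. First, Theorem 1 treats general costs of finite smoothness, while Theorem 2 treats $C^\infty$ costs that depend on the mean. We do not know whether generic nonexistence holds in the full space of $C^\infty$ costs. Second, we do not know whether cash-additivity can be removed from Theorem 2. Third, our results do not exclude irregular, history-dependent or approximate equilibria, and it remains to decide which of these should replace the smooth Markov perfect ones.

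## Appendix

### A. Proof of Lemma 3

Let $\psi=s+(a-a_0)^2$ and $\Omega=\{s>0,\ \psi<\epsilon\}$. Take $\epsilon$ so small that $\kappa g\ge g'$ on $\overline\Omega$. This is the only property of $g$ that we use, so the proof also covers $g=0$.

Put $Y=c\,\partial_a$ and $\varphi=e^{-\beta\psi}$. The fields $D$ and $Y$ are linearly independent, so $(D\psi)^2+(Y\psi)^2$ is bounded below on $\overline\Omega$. For large fixed $\beta$ it follows that

$$
D^2\varphi+Y^2\varphi-\kappa D\varphi\ge c_1>0.
$$

Only first derivatives of $b$ and $c$ enter this expression.

For $\tau>0$, write

$$
e^{\tau\varphi}\mathcal L_je^{-\tau\varphi}=S_1+S_2,\qquad S_1=\mathrm iY+\Theta,\qquad S_2=D-\mathrm i\tau Y\varphi,\qquad \Theta=jg-\tau D\varphi.
$$

Let $f\in C_c^\infty(\Omega)$. In this appendix, norms are those of $L^2(\Omega)$. Integration by parts gives

$$
\begin{aligned}
2\operatorname{Re}\int\mathrm iYf\,\overline{Df}&=\operatorname{Re}\int\Big(-\frac{Dc}c\,\mathrm iYf+\mathrm ic_aDf\Big)\bar f,\\
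2\operatorname{Re}\int\Theta f\,\overline{Df}&=-\int(D\Theta+b_a\Theta)|f|^2,\\
2\operatorname{Re}\int\mathrm iYf\,\overline{(-\mathrm i\tau (Y\varphi)f)}&=\tau\int(Y^2\varphi+c_aY\varphi)|f|^2.
\end{aligned}
$$

The first identity uses $f_a\bar f_s-f_s\bar f_a=\partial_s(f_a\bar f)-\partial_a(f_s\bar f)$. The fourth cross term in $\int S_1f\,\overline{S_2f}$ has zero real part.

In the first identity, substitute $\mathrm iYf=S_1f-\Theta f$ and $Df=S_2f+\mathrm i\tau(Y\varphi)f$. When the three identities are added, the terms with $c_aY\varphi$ cancel, and

$$
\begin{aligned}
2\operatorname{Re}\int S_1f\,\overline{S_2f}={}&\int\big[j(\kappa g-g')+\tau(D^2\varphi+Y^2\varphi-\kappa D\varphi)\big]|f|^2\\
&+O\big((\|S_1f\|+\|S_2f\|)\|f\|\big).
\end{aligned}
$$

The implied constant is independent of $j$ and $\tau$, and the term containing $j$ is nonnegative. Adding $\|S_1f\|^2+\|S_2f\|^2$ and absorbing the error gives

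$$
\|e^{\tau\varphi}\mathcal L_jy\|^2\ge(c_1\tau-C)\|e^{\tau\varphi}y\|^2\qquad\text{for all }j\ge0. \tag{18}
$$

By density, this holds for all $y\in H_0^1(\Omega;\mathbb C^d)$.

Let $\chi=\chi(\psi)$ be a smooth cutoff equal to $1$ for $\psi\le\epsilon/2$ and to $0$ near $\psi=\epsilon$. Apply (18) to $\chi y_j$ and sum over $j$. The derivatives of $\chi$ are supported where $\varphi\le\varphi_*:=e^{-\beta\epsilon/2}$. For large $\tau$, the assumed differential inequality can be absorbed, which leaves

$$
\sum_j\|e^{\tau\varphi}\chi y_j\|^2\le Ce^{2\tau\varphi_*}.
$$

On $\{\psi<\epsilon/2\}$ we have $\varphi>\varphi_*$. Letting $\tau\to\infty$ shows that every $y_j$ vanishes there. ∎

### B. Proof of Proposition 1

Fix $R$. For $t_0$ close to $T$, trajectories that start in $E_R$ remain in $E_{R+1}$, also under the deviations of Definition 2. We may therefore apply a smooth cutoff to the $z$ variables in all arguments of the feedbacks and of $G$. We may also regard time as an additional state coordinate.

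We use the following regularity theorem for McKean–Vlasov flows [20, 21]. Suppose that the coefficients and a functional $G$ have bounded Lipschitz derivatives in the state and the measure up to a given order, at least two. Then $V(t,\mu)=G(\mu_T^{t,\mu})$ has bounded continuous derivatives up to that order and solves the backward Kolmogorov equation.

Applied at order $k+1$, this theorem gives

$$
\partial_tV_i+\int\Big[\frac{\sigma^2}2\partial_xp_i+\Big(\bar b_0+\bar b_1\sum_ju_j\Big)p_i+\sum_j\Big(\tfrac12u_j^2+f_j\Big)r_{ij}\Big]d\mu=0, \tag{19}
$$

where the $u_j$ are the given feedbacks. The equation expresses each time derivative through two further derivatives in the other variables. Hence $V$ is of class $C^k$. At time $T$, $r_{ii}$ is bounded below by a positive constant on $E_R\times\mathcal P_R$. After moving $t_0$ closer to $T$, such a bound holds on $[t_0,T]$.

Suppose that player $i$ adds $1_{[t,t+\epsilon]}\varphi$ to his feedback. His cost is $V_i(t+\epsilon,\mu^\varphi_{t+\epsilon})$, where $\mu^\varphi$ is the perturbed flow. By the chain rule and (19), the right derivative of this cost at $\epsilon=0$ is

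$$
\int\Big[(\bar b_1p_i+u_ir_{ii})\varphi+\tfrac12r_{ii}\varphi^2\Big]d\mu .
$$

At an equilibrium this is nonnegative. Replacing $\varphi$ by small multiples of either sign shows that $u_i=-\bar b_1p_i/r_{ii}$ holds $\mu$-almost everywhere. Thus (19) is (3).

Finally, if the feedbacks are invariant under translations in $z$, the flow commutes with those translations. Cash-additivity then passes from $G$ to $V$. ∎
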